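# Markov Resampling Makes ℓ¹-Regularized Regression With Hölder Mercer Kernels Minimax Optimal in the Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study least square regression with an ℓ¹ coefficient penalty (ℓ¹-LSR), trained on a uniformly ergodic Markov chain (u.e.M.c.) resampled from a data set. We assume bounded outputs, a γ-Hölder Mercer kernel on a compact subset of $\mathbb R^d$, the mass condition $L_\tau$ with $\tau\ge d$, approximation exponent $q$ and complexity exponent $s$. The learning exponents of Gong, Zou and Xu in this setting never exceed $1/d$. We give a resampling scheme that inspects polynomially many inputs, reads $O(N)$ labels, and makes the projected ℓ¹-LSR converge at the rate $N^{-\theta}$, where
$$\theta=\frac{2q}{2q+p(2-q)},\qquad p=\min\Big\{s,\frac d{d+\gamma}\Big\}.$$
The chain has length $O(N\log N)$ if $q\ge\tau/(\tau+\gamma)$, and polynomial length otherwise. No method reading $O(N)$ labels has a better worst-case rate. For $q=1$ and $d\ge3$ we also find the exact worst-case exponent of resampling that ignores the labels and keeps balanced frequencies, a class that includes i.i.d. sampling. It is strictly smaller than θ.

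**Index Terms**—ℓ¹ regularization, hypothesis error, Markov resampling, minimax rate, uniformly ergodic Markov chains.

## I. Introduction

The Lasso [2] obtains sparse models by penalizing the ℓ¹ norm of their coefficients. In its kernel version, ℓ¹-LSR, the dictionary consists of the kernel sections at the training inputs. A training example therefore supplies a center as well as a label, and badly placed centers cause a hypothesis error [3].

For independent and identically distributed (i.i.d.) samples, Xiao and Zhou [4] bounded this error through the density of the inputs. Shi, Feng and Zhou [5] and Shi et al. [6] obtained faster rates from empirical covering numbers and kernel smoothness. Song and Zhang [7] removed the hypothesis error for special kernels, and Tong, Chen and Yang [8] bounded it by using ridge regression as a stepping stone. Sharp rates under dependence are known for other least squares methods, whose hypothesis spaces do not depend on the sample [9], [10].

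The closest work is that of Gong, Zou and Xu [1]. For $m$ u.e.M.c. samples, their Theorem 1 gives, up to a logarithm, a rate with exponent
$$\frac q2\min\Big\{\frac1{2-q},\ \frac1{(1+s)q+s},\ \frac{\gamma}{(2-q)\tau}\Big\}.\tag{1}$$
Under a further mixing assumption, their Theorem 2 replaces the factor $1/2$ by a number below one. Since $\gamma/\tau\le1/d$, these rates can approach $1/m$ only in dimension one. They also propose resampling guided by a preliminary model, and observe experimentally that it beats i.i.d. sampling. Their bounds cannot establish this advantage, because i.i.d. sequences are themselves u.e.M.c.

We prove such an advantage for a new resampling rule and determine its size. Under the assumptions listed in the abstract, our contributions are the following.

1) Resampling guided by a preliminary model gives ℓ¹-LSR the rate $N^{-\theta}$ from $O(N)$ labels and polynomially many inputs. For $q=1$ this is $(\log m/m)^{2/(2+p)}$ in the chain length $m$, with exponent above $2/3$ in every dimension. No cone condition is needed.

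2) The rate $N^{-\theta}$ is optimal among all estimators and all adaptive ways of choosing the labels to read.

3) For $q=1$ and $d>(2+p)\gamma$, the best exponent of ℓ¹-LSR under balanced label-free resampling is $\max\{(1+p\gamma/d)/(1+p),\,1-p/2\}<\theta$. In this range, no analysis of ℓ¹-LSR with i.i.d. samples can reach our rate under the same assumptions.

Section II fixes the setting, Section III states the bounds, and Section IV describes the algorithm. Section V concludes, and the appendices contain the proofs.

## II. Preliminaries

### A. Stochastic Input Processes

Write $\|\mu-\mu'\|_{TV}=2\sup_A|\mu(A)-\mu'(A)|$ and $\mu(g)=\int g\,d\mu$.

**Definition 1.** A Markov chain with transition kernel $P$ and stationary law ν is a u.e.M.c. with mixing time $T$ if $\sup_z\|P^T(z,\cdot)-\nu\|_{TV}\le1/8$.

Every chain that is uniformly ergodic in the sense of [1] has such a $T$. For a sample $\mathbf z=(z_i)_{i=1}^m$, let $P_{\mathbf z}$ be its empirical measure and $\|\cdot\|_{\mathbf z}$ the norm of $L^2(P_{\mathbf z})$.

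### B. Learning With ℓ¹ Regularizer

Let $X\subset\mathbb R^d$ be compact. Let ρ be a distribution on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho:X\to[-M,M]$. Put $\mathcal E(f)=\rho((f(x)-y)^2)$ and $\mathcal E_{\mathbf z}(f)=P_{\mathbf z}((f(x)-y)^2)$.

Let $K$ be a Mercer kernel, with sections $K_t=K(\cdot,t)$, reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$ and $\kappa=\max_xK(x,x)$. The space $\mathcal H_0$ consists of the sums $f=\sum_jc_jK_{t_j}$ with $t_j\in X$ and $c\in\ell^1$. Its norm $\|f\|$ is the infimum of $\sum|c_j|$ over such representations, and $B_R$ is its ball of radius $R$.

**Definition 2.** Let $\mathcal H_{K,\mathbf z}$ be the span of the sections at the inputs of $\mathbf z$, and let $\Omega_{\mathbf z}(f)=\min\{\sum|c_i|:f=\sum c_iK_{x_i}\}$. The ℓ¹-LSR estimator is any
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.$$

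Let π truncate values to $[-M,M]$, and let $v_f$ be $f-f_\rho$ truncated to $[-2M,2M]$. As in [1], we measure the error by
$$\operatorname{err}(f):=\mathcal E(\pi(f))-\mathcal E(f_\rho)=\rho\big((\pi(f)-f_\rho)^2\big)\le\rho(v_f^2).$$

## III. Bounds of Generalization Performance

We use the following conditions of [1] throughout. Covering numbers $\mathcal N$ refer to the uniform norm.

- **(A1)** $\mathcal D(\lambda):=\inf_{f\in\mathcal H_0}\{\mathcal E(f)-\mathcal E(f_\rho)+\lambda\|f\|\}\le c_q\lambda^q$ for all $\lambda>0$, where $0<q\le1$.
- **(A2)** $|K(x,t)-K(x,t')|\le c_\gamma|t-t'|^\gamma$, where $0<\gamma\le1$.
- **(A3)** $\rho_X(B(x,r))\ge c_\tau r^\tau$ for $x\in X$ and $0<r\le1$, where $\tau\ge d$.
- **(A4)** $\log\mathcal N(B_1,\eta)\le c_s\eta^{-s}$ for all $\eta>0$, where $s>0$.

The inequality $\tau\ge d$ is automatic when $X$ has an interior point. Condition (A4) may be omitted, in which case we put $s=\infty$. Set
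$$a=\frac\gamma\tau,\qquad b=\frac{2-q}q,\qquad p=\min\Big\{s,\frac d{d+\gamma}\Big\}<1,\qquad\theta=\frac2{2+pb}.$$

The data set $D$ is a stationary u.e.M.c. of length $U$, with law ρ and mixing time $T_0$. For example, it may be i.i.d. Let $D_0$ consist of its first $N$ examples. The preliminary model uses the labels of $D_0$ and the centers of $D$:
$$f_0\in\arg\min_{f\in\mathcal H_{K,D}}\{\mathcal E_{D_0}(f)+\lambda\Omega_D(f)\}.\tag{2}$$

Unless stated otherwise, constants $C,c>0$ depend only on $M,d,\kappa,\operatorname{diam}X,T_0$ and the parameters in (A1)–(A4). For $\lambda>0$ and $L\ge1$, write
$$\Delta_n=(n\lambda^p)^{-2/(2-p)}+L/n.$$

**Proposition 1.** For each fixed $f\in\mathcal H_0$, with probability at least $1-Ce^{-L}$,
$$\rho(v_{f_0}^2)+\|f_0-f_\rho\|_{D_0}^2+\lambda\Omega_D(f_0)\le C\Big[\|f-f_\rho\|_{D_0}^2+\lambda\|f\|+\big(\lambda\|f\|^2(L/U)^a\big)^{2/3}+\Delta_N\Big].$$

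When $U=N$, (2) is ℓ¹-LSR itself, which gives a baseline without resampling.

**Corollary 1.** Let $\vartheta=\min\{\theta,(1+pa)/(1+pb)\}$ and $\lambda=N^{-\vartheta/2-(1-\vartheta)/p}$. With confidence $1-\delta$, $\operatorname{err}(f_{D_0,\lambda})\le C_\delta N^{-\vartheta}$.

This exponent is at least twice (1), but it still involves $\gamma/\tau$. Our main result removes that term. Algorithm 1 below constructs a distribution ν on $D$ after reading at most $N+2\lceil N^{1-\theta}\rceil$ labels.

**Theorem 1.** Assume (A1)–(A4). Let $0<\delta<1$, $\lambda=N^{-\theta/q}$ and $\beta=1+\theta\max\{0,b-1-2a\}$. Conditionally on $D$ and ν, let $\mathbf z$ be any u.e.M.c. of length $m$ with stationary law ν, mixing time $T$ and arbitrary initial state. There are constants $C_1,C_2$, independent of $N,U,m,T$, such that if
$$U\ge\max\{N,\ N^{b\theta/(2a)}\log(4/\delta)\},\qquad m\ge C_1TN^\beta\log(4N/\delta),$$
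then with confidence $1-\delta$,
$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f_\rho)\le C_2N^{-\theta}.\tag{3}$$
In general $C_1,C_2$ depend on δ. If $q\ge\tau/(\tau+\gamma)$, then $\beta=1$ and the same constants serve for all δ with $\log(4/\delta)\le N^{1-\theta}$.

At fixed confidence, the largest admissible $N$ turns (3) into $O((T\log m/m)^{\theta/\beta})$. For $q\ge\tau/(\tau+\gamma)$, the exponent θ exceeds $q/((1+s)q+s)$, and hence the exponents of both theorems of [1]. For smaller $q$ we have $\theta/\beta=2/(pb+2b-4a)>2/(3b)$, which exceeds (1).

In the next two lower bounds, $X=[0,1]^d$, $\rho_X$ is uniform and $M=1$. The kernel and the target may depend on $N$, but they satisfy (A1)–(A4) with constants independent of $N$.

**Theorem 2.** For all exponents as above and all large $N$, there is a kernel with the following property. Consider any procedure that sees the inputs of arbitrarily many i.i.d. examples, adaptively reads at most $N$ labels, and outputs $\hat f$. For some ρ satisfying the assumptions, $\mathcal E(\hat f)-\mathcal E(f_\rho)\ge cN^{-\theta}$ with probability at least $1/8$.

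Thus (3) is optimal. In particular, no resampling that reads $O(m)$ labels can guarantee the rate $O(1/m)$ for fixed $s>0$. We next ask whether the labels must guide the resampling.

**Definition 3.** A *balanced scheme* adds at most $N$ examples to $N$ i.i.d. ones and forms a training sequence $\mathbf z$ from them. Every example has relative frequency at most $2/N$, and each of the $N$ original examples has relative frequency at least $1/(6N)$. The scheme is *label-free* if the joint law of its inputs and frequencies depends only on $K$ and $\rho_X$, and, given these inputs and frequencies, the labels of the examples are independent with laws $\rho(\cdot|x_i)$.

Plain i.i.d. sampling is balanced and label-free. The chain of Theorem 1 obeys the frequency bounds with high probability, but is not label-free.

**Theorem 3.** Let $q=1$ and $d>(2+p)\gamma$; the latter holds whenever $d\ge3$. Then
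$$\theta_{\rm lf}:=\max\Big\{\frac{1+p\gamma/d}{1+p},\ 1-\frac p2\Big\}<\theta=\frac2{2+p}.$$

(a) Under (A1)–(A4), some balanced label-free scheme and some λ give $\operatorname{err}(f_{\mathbf z,\lambda})\le C_\delta N^{-\theta_{\rm lf}}$ with confidence $1-\delta$.

(b) Fix $\vartheta\in(\theta_{\rm lf},\theta)$, and let constants depend on ϑ. For all large $N$ there is a kernel such that, for every balanced label-free scheme, some ρ satisfying the assumptions gives
$$\mathbb P\Big\{\inf_{\lambda>0}\operatorname{err}(f_{\mathbf z,\lambda})\ge cN^{-\vartheta}\Big\}\ge\frac12.$$

For example, let $q=1$, $\gamma=1/2$, $d=\tau=5$ and $s=1$. Then (1) equals $1/20$, while $\theta_{\rm lf}=4/7$ and $\theta=11/16$.

## IV. A Learning Strategy With Markov Resampling

The algorithm selects a few examples whose inputs make good centers. Their stationary weights are large enough for the chain to visit them, and small enough for their losses not to distort the fit.

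For an integer $k\ge1$, let $\zeta=k^{1-1/p}$. Given points $t_1,\dots,t_i$, define a Hilbert norm on $\mathcal H_K$ by
$$[h]_i^2=\min_{u\in\mathbb R^i}\Big\{\Big\|h-\sum_{j\le i}u_jK_{t_j}\Big\|_K^2+\zeta|u|^2\Big\},\qquad[h]_0=\|h\|_K.$$

**Algorithm 1.** Set $\lambda=N^{-\theta/q}$ and $k=\lceil N^{1-\theta}\rceil$.

1) Compute $f_0=\sum_jc_jK_{x_j}$ from (2), with $R:=\sum|c_j|=\Omega_D(f_0)$.

2) For $i=1,\dots,k$, choose an input $t_i$ of $D$ that maximizes $[K_t]_{i-1}$. Let Γ be the maximum of $[K_t]_k^2$ over the inputs of $D$.

3) Draw indices $j_1,\dots,j_k$ independently with probabilities $|c_j|/R$, and put $f_1=(R/k)\sum_l\operatorname{sgn}(c_{j_l})K_{x_{j_l}}$. Redraw until $[f_0-f_1]_k^2\le2R^2\Gamma/k$. If $R=0$, put $f_1=0$.

4) Let $S$ consist of the at most $2k$ examples retained in steps 2 and 3. Put $w=1$ on $D_0$ and $w(x,y)=1/(1+(f_0(x)-y)^2)$ on $S\setminus D_0$. Let ν be the distribution on $D_0\cup S$ proportional to $w$.

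5) From the current example $z$, propose $z^*$ uniformly in $D_0\cup S$. Move to it with probability $\min\{1,w(z^*)/w(z)\}$, and otherwise repeat $z$. Train ℓ¹-LSR on the first $m$ states.

Since $w\le1$ and $|D_0\cup S|\le3N$, step 5 has $P(z,z^*)\ge\nu(z^*)/3$. This Metropolis chain therefore has stationary law ν and mixing time $T=7$.

Step 2 is regularized greedy selection [11], and step 3 is Maurey's empirical method [12]. Step 5 follows the idea in [1] of a loss-dependent acceptance ratio, with different weights.

**Remark 1.** The gain comes from the stationary law and not from dependence between successive states, since independent draws from ν also satisfy Theorem 1. The preliminary model already has error $O(N^{-\theta})$, but it is fitted over $U$ centers. Theorem 1 shows that $O(N^{1-\theta})$ additional examples let ordinary ℓ¹-LSR match it.

## V. Conclusion

Under (A1)–(A4), and given polynomially many inputs, Markov resampling guided by a preliminary model makes ℓ¹-LSR minimax optimal in the number of labels. For $q=1$ and $d\ge3$, neither i.i.d. sampling nor any balanced label-free scheme does so. We have not determined the shortest possible chain when $q<\tau/(\tau+\gamma)$, or the best exponent of unbalanced label-free schemes.

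## Appendix A: Main Tools

The first lemma is a Bernstein inequality of a known type [13]. We include a short proof.

**Lemma 1.** Let $\mathbf z$ be a u.e.M.c. of length $m$, with stationary law ν, mixing time $T$ and any initial law. Put $n=\max\{1,\lfloor m/T\rfloor\}$. If $\nu(g)=0$ and $0<t\|g\|_\infty\le1/3$, then
$$\mathbb Ee^{ntP_{\mathbf z}(g)}\le3e^{12nt^2\nu(g^2)}.\tag{4}$$
Consequently, for $x>0$, each of the following holds with probability at least $1-6e^{-x}$:
$$|P_{\mathbf z}(g)|\le12t\nu(g^2)+\frac x{nt},\qquad|P_{\mathbf z}(g)|\le7\|g\|_\infty\sqrt{x/n}.\tag{5}$$
The same holds with $n=m$ for independent examples whose average law is ν.

*Proof.* Let $Q=P^T$. Cauchy–Schwarz gives $|Qh-\nu(h)|^2\le\frac18(Qh^2+\nu(h^2))$. Hence $\|Qh-\nu(h)\|_2\le\frac12\|h\|_2$ in $L^2(\nu)$.

Put $\psi=e^{tg}-1$ and $v=2t\nu(g^2)^{1/2}$. Then $\|\psi\|_\infty\le1/2$, $\|\psi\|_2\le v$ and $\nu(\psi)\le v^2$. Define $F_0=1$ and $F_{j+1}=Q((1+\psi)F_j)$, and let $A_j=\nu(F_j)$ and $E_j=\|F_j-A_j\|_2$. We have
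$$A_{j+1}\le(1+v^2)A_j+vE_j,\qquad E_{j+1}\le\tfrac12vA_j+\tfrac34E_j.$$
Therefore $A_j+4vE_j\le(1+3v^2)^j$. Also $\|F_{j+1}\|_\infty\le A_{j+1}+\frac3{16}\|F_j\|_\infty$, so $\|F_j\|_\infty\le2e^{3jv^2}$. A sum Σ of $j$ values of $g$, taken $T$ steps apart, thus satisfies
$$\mathbb Ee^{t\Sigma}\le\|(1+\psi)F_{j-1}\|_\infty\le3e^{12jt^2\nu(g^2)}.$$

If $m\ge T$, split the indices into residue classes modulo $T$. Apply the last bound with parameter $nt/j$ to each class, whose size $j$ is at least $n$, and use convexity. This gives (4). For $m<T$, (4) is trivial. For independent examples, it follows from $e^u\le1+u+u^2$ for $|u|\le1$.

Markov's inequality gives the first bound in (5). For the second, take $t=\sqrt{x/n}/(3\|g\|_\infty)$ if $x\le n$. It is trivial if $x>n$. ∎

Let $e_j$ denote dyadic entropy numbers. We use two published facts.

- If a subset $A$ of a Hilbert space lies in the ball of radius $r$ about zero, and is covered by $j$ balls of radius $rj^{-\alpha}$ for every $j$, where $\alpha>0$, then its absolutely convex hull has $e_j\le C_\alpha rj^{-1/2-\alpha}$ [14].
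- For a compact operator $V$ into a Hilbert space and $\alpha>0$, $\sup_jj^\alpha e_j(V^*)\le C_\alpha\sup_jj^\alpha e_j(V)$ [15].

Apply them to the operator $V$ on $\ell^1(A)$ given by $Vc=\sum_{h\in A}c_hh$. Since $e_{2j-1}(V^*V)\le e_j(V^*)e_j(V)$, we obtain
$$e_j\big(V^*V:\ell^1(A)\to\ell^\infty(A)\big)\le C_\alpha r^2j^{-1-2\alpha}.\tag{6}$$

**Lemma 2.** For all $\eta>0$, $\log\mathcal N(B_1,\eta)\le C\eta^{-p}$.

*Proof.* By (A2),
$$\|K_t-K_{t'}\|_K^2\le2c_\gamma|t-t'|^\gamma.\tag{7}$$
So (6) applies to $A=\{K_t:t\in X\}$ with $\alpha=\gamma/(2d)$, and gives the exponent $d/(d+\gamma)$. If $s$ is smaller, use (A4). ∎

The next lemma is a noiseless version of the stepping stone in [8].

**Lemma 3.** For every sample $\mathbf z$, $f\in\mathcal H_K$ and $\tilde f\in\mathcal H_{K,\mathbf z}$,
$$\inf_{g\in\mathcal H_{K,\mathbf z}}\{\|g-f\|_{\mathbf z}^2+\lambda\Omega_{\mathbf z}(g)\}\le\lambda\Omega_{\mathbf z}(\tilde f)+2\big(\lambda\|f-\tilde f\|_K^2\big)^{2/3}.$$

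*Proof.* Let $h=f-\tilde f$, and assume $B=\|h\|_K>0$. The minimizer of $\|g-h\|_{\mathbf z}^2+\eta\|g\|_K^2$ is $h_\eta=\sum u_iK_{x_i}$, where $m\eta u_i=(h-h_\eta)(x_i)$. Comparison with $h$ gives $\|h-h_\eta\|_{\mathbf z}^2\le\eta B^2$. Hence $\sum|u_i|\le B/\sqrt\eta$. Take $g=\tilde f+h_\eta$ and $\eta=(\lambda/B)^{2/3}$. ∎

**Lemma 4.** If $t_1,\dots,t_k$ are chosen as in step 2 from a compact set $X'\subset X$, then $\max_{t\in X'}[K_t]_k^2\le C\zeta$.

*Proof.* We use the determinant argument familiar from [16]. Let $\mathbf K$ be the Gram matrix of the chosen points, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf K/k$. Give $\mathbb R^k$ the normalized Euclidean norm.

The image of the unit ball under $\mathbf K/k$ consists of restrictions of functions in $B_1$. It contains a $j$-dimensional ball of radius $\mu_j$, which needs at least $2^j$ balls of radius $\mu_j/2$ to be covered. Lemma 2 gives $\mu_j\le Cj^{-1/p}$.

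By the Schur complement formula,
$$\sum_{i\le k}\log\big(1+[K_{t_i}]_{i-1}^2/\zeta\big)=\log\det(I+\mathbf K/\zeta)\le\sum_{j\le k}\log\big(1+C(k/j)^{1/p}\big)\le Ck.$$
For every $t\in X'$ and $i\le k$ we have $[K_t]_k\le[K_t]_{i-1}\le[K_{t_i}]_{i-1}$, and the claim follows. ∎

**Lemma 5.** For $f\in\mathcal H_0$, $\|f\|_\infty\le4M+C\|f\|\rho(v_f^2)^a$.

*Proof.* Suppose $H=\|f\|_\infty>4M$. Put $\Lambda=\max\{c_\gamma,\kappa\}\|f\|$ and $r=(H/(2\Lambda))^{1/\gamma}\le1$. The function $f$ is γ-Hölder with constant Λ. So $|f|\ge2M$ and $|v_f|\ge M$ on the ball of radius $r$ about a maximizer of $|f|$. By (A3), $c_\tau r^\tau M^2\le\rho(v_f^2)$, which bounds $H=2\Lambda r^\gamma$. ∎

## Appendix B: Proofs of Main Results

### 1) Sample Error Estimates

Put $\xi=y-f_\rho(x)$ and $\ell_f=v_f^2-2\xi v_f$. Let $G_f$ stand for either $\ell_f$ or $v_f^2$. In both cases,
$$\rho(G_f)=\rho(v_f^2),\qquad|G_f|\le6M|v_f|\le12M^2,\qquad|G_f-G_{f'}|\le8M\|f-f'\|_\infty.$$

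**Proposition 2.** In the setting of Lemma 1, with probability at least $1-Ce^{-L}$, all $f\in\mathcal H_0$ and both choices of $G$ satisfy
$$|P_{\mathbf z}(G_f)-\nu(G_f)|\le\tfrac1{16}\big(\nu(v_f^2)+\lambda\|f\|\big)+C\Delta_n.$$

*Proof.* We use chaining and peeling, as in [17]. Fix $R>0$ and put $\eta^2=R^{2p/(2+p)}n^{-2/(2+p)}+L/n$. By Lemma 2, $B_R$ has $2^{-j}\eta$-nets $\mathcal F_j$ with $\log|\mathcal F_j|\le C2^{jp}n\eta^2$ for $j\ge0$.

Apply the first bound in (5) with a small constant $t$ and $x=\log|\mathcal F_0|+L$. Outside probability $6e^{-L}$, every $h\in\mathcal F_0$ satisfies
$$|(P_{\mathbf z}-\nu)(G_h)|\le\tfrac1{32}\nu(v_h^2)+C\eta^2.$$

For $j\ge1$, consider the pairs $(h,h')\in\mathcal F_j\times\mathcal F_{j-1}$ at distance at most $3\cdot2^{-j}\eta$. Apply the second bound in (5) with $x=\log(|\mathcal F_j||\mathcal F_{j-1}|)+L+j$. Outside probability $6e^{-L-j}$, all these pairs satisfy
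$$|(P_{\mathbf z}-\nu)(G_h-G_{h'})|\le C2^{-j(1-p/2)}\eta^2.$$

Sum along the net approximations of $f\in B_R$. The first of them, $h$, has $\nu(v_h^2)\le2\nu(v_f^2)+2\eta^2$. We obtain $|(P_{\mathbf z}-\nu)(G_f)|\le\nu(v_f^2)/16+C\eta^2$.

Now use this for every $i\ge0$, with $R_i=2^i\Delta_n/\lambda$ and with $L+i$ in place of $L$. Since $p<1$, the resulting $\eta_i^2$ is at most $(2^{2i/3}+1+i)\Delta_n$. Thus $C\eta_i^2\le2^i\Delta_n/32+C'\Delta_n$. The least $i$ with $\|f\|\le R_i$ satisfies $2^i\Delta_n\le\Delta_n+2\lambda\|f\|$, which completes the proof. ∎

**Proposition 3.** Suppose that, for all $f\in\mathcal H_0$ and both choices of $G$,
$$|P_{\mathbf z}(G_f)-\rho(v_f^2)|\le\tfrac14\big(\rho(v_f^2)+\lambda\|f\|\big)+\Delta.\tag{8}$$
Let $\hat f$ minimize $\mathcal E_{\mathbf z}+\lambda\Omega$ over the span of any finite set of sections, where Ω is the corresponding ℓ¹ coefficient norm. Then every $g$ in that span satisfies
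$$\rho(v_{\hat f}^2)+\|\hat f-f_\rho\|_{\mathbf z}^2+\lambda\Omega(\hat f)\le C\big(\|g-f_\rho\|_{\mathbf z}^2+\lambda\Omega(g)+\Delta\big).$$

*Proof.* Put $Q_f=\rho(v_f^2)+\lambda\Omega(f)$. Since $\|f\|\le\Omega(f)$, (8) gives
$$\tfrac34Q_f-\Delta\le P_{\mathbf z}(G_f)+\lambda\Omega(f)\le\tfrac54Q_f+\Delta.\tag{9}$$
With $h=f-f_\rho$, write $(f-y)^2-\xi^2=\ell_f+r_f$, where $r_f=(h-v_f)(h+v_f-2\xi)$. Because $|\xi|\le2M$, we have $(h-v_f)^2\le r_f\le2h^2$.

Optimality of $\hat f$ and (9) with $G=\ell$ yield
$$\tfrac34Q_{\hat f}+P_{\mathbf z}(r_{\hat f})\le\tfrac54Q_g+2\|g-f_\rho\|_{\mathbf z}^2+2\Delta.$$
By (9) with $G=v^2$, we have $\frac34Q_g\le\|g-f_\rho\|_{\mathbf z}^2+\lambda\Omega(g)+\Delta$ and $P_{\mathbf z}(v_{\hat f}^2)\le\frac54Q_{\hat f}+\Delta$. Finally, $\|\hat f-f_\rho\|_{\mathbf z}^2\le2P_{\mathbf z}(v_{\hat f}^2)+2P_{\mathbf z}(r_{\hat f})$. ∎

### 2) Hypothesis Error Estimates

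*Proof of Proposition 1.* Proposition 2 with $\nu=\rho$ gives (8) for $D_0$, with $\Delta=C\Delta_N$. If $f=0$, apply Proposition 3 with $g=0$. Otherwise write $f=\sum_ju_jK_{s_j}$ with $R'=\sum|u_j|\le2\|f\|$. Let $d_j$ be the distance from $s_j$ to the inputs of $D$.

Apply (4) with $g=\rho_X(B)-1_B$ and $t=1/24$. It shows that $D$ misses a ball $B$ with probability at most $3e^{-cU\rho_X(B)}$. By (A3) and boundedness of $X$, $\mathbb P\{Ud_j^\tau>x\}\le3e^{-2c'x}$ for all $x>0$. Hence $\mathbb E\exp(c'Ud_j^\tau)\le4$. By convexity, outside probability $4e^{-L}$,
$$\sum_j(|u_j|/R')\,d_j^\tau\le L/(c'U).$$

Moving each $s_j$ to a nearest input gives $\tilde f\in\mathcal H_{K,D}$ with $\Omega_D(\tilde f)\le R'$. By (7), Cauchy–Schwarz and concavity of $x^a$,
$$\|f-\tilde f\|_K^2\le2c_\gamma R'\sum_j|u_j|d_j^\gamma\le C\|f\|^2(L/U)^a.$$
Apply Lemma 3 on $D_0$ to the pair $(f-\tilde f,0)$. Add $\tilde f$ to the resulting function, and use the sum as $g$ in Proposition 3. ∎

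For $0<\epsilon\le1$, (A1) at the parameter $\epsilon^{2/q}=\epsilon^{1+b}$ provides $f^\epsilon\in\mathcal H_0$ with
$$\rho((f^\epsilon-f_\rho)^2)\le2c_q\epsilon^2,\qquad\|f^\epsilon\|\le2c_q\epsilon^{1-b}.\tag{10}$$
We also record that
$$\lambda=\epsilon(N\epsilon^2)^{-1/p}\quad\Longrightarrow\quad\Delta_N=\epsilon^2+L/N.\tag{11}$$

*Proof of Corollary 1.* In Proposition 1 take $U=N$, $\epsilon=N^{-\vartheta/2}$ and $f=f^\epsilon$. The two upper bounds on ϑ say that $\lambda\epsilon^{1-b}\le\epsilon^2$ and $\lambda\epsilon^{2-2b}N^{-a}\le\epsilon^3$. Use (11), and bound $\|f^\epsilon-f_\rho\|_{D_0}^2$ by stationarity and Markov's inequality. ∎

**Proposition 4.** Each attempt in step 3 succeeds with probability at least $1/2$. If $\mathbf z$ contains every example of $S$, then
$$\inf_{g\in\mathcal H_{K,\mathbf z}}\{\|g-f_0\|_{\mathbf z}^2+\lambda\Omega_{\mathbf z}(g)\}\le C\lambda R+C\big(\lambda R^2k^{-1/p}\big)^{2/3}.$$

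*Proof.* The function $f_1$ is an average of $k$ independent vectors with mean $f_0$ and squared $[\cdot]_k$-norm at most $R^2\Gamma$. Thus $\mathbb E[f_0-f_1]_k^2\le R^2\Gamma/k$, which proves the first claim.

By Lemma 4, the accepted draw has $[f_0-f_1]_k^2\le CR^2\zeta/k$. Let $u$ attain the minimum defining this norm, and put $\tilde f=f_1+\sum u_iK_{t_i}$. Then $\|f_0-\tilde f\|_K^2\le CR^2k^{-1/p}$ and $|u|^2\le CR^2/k$. Consequently $\Omega_{\mathbf z}(\tilde f)\le R+\sqrt k\,|u|\le CR$. Apply Lemma 3. ∎

### 3) Proof of Theorem 1

Put $\epsilon=N^{-\theta/2}$ and $L=\log(C_0/\delta)$, with $C_0$ large enough to cover the union bounds below. Then
$$N\epsilon^2=\epsilon^{-pb},\qquad\lambda=\epsilon^{1+b},\qquad k^{-1/p}\le\epsilon^b,\qquad k/N\le2\epsilon^2,\qquad(L/U)^a\le C\epsilon^b.$$
In this proof constants may depend on δ, except in the uniform case described in the last sentence of the theorem. In both cases (11) gives $\Delta_N\le C\epsilon^2$.

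*The preliminary model.* By Markov's inequality, $\|f^\epsilon-f_\rho\|_{D_0}^2\le C\epsilon^2$ outside probability $\delta/4$. In the uniform case $b\le1+2a$, so Lemma 5 and (10) give $\|f^\epsilon\|_\infty\le C$. The first bound in (5) then gives the same estimate with $C$ independent of δ. Proposition 1 yields
$$\rho(v_{f_0}^2)+\|f_0-f_\rho\|_{D_0}^2+\lambda R\le C\epsilon^2.\tag{12}$$
Thus $R\le C\epsilon^{1-b}$, and Lemma 5 gives $\|f_0\|_\infty^2\le CN^{\beta-1}$. Every state therefore has $\nu(z)\ge cN^{-\beta}$.

*Frequencies.* Condition on $D$ and ν, and let $n=\lfloor m/T\rfloor$. Apply (4) to the centered indicator of a state $z$ and to its negative, with $t=1/48$. The relative frequency of $z$ lies in $[\nu(z)/2,2\nu(z)]$ outside probability $6e^{-n\nu(z)/192}$. For large $C_1$, this holds for all of the at most $3N$ states outside probability $\delta/4$, and also $n\ge N$.

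In particular, the chain visits all of $S$. On $S\setminus D_0$ we have $w\,(f_0-f_\rho)^2\le2+8M^2$. Hence
$$\|f_0-f_\rho\|_{\mathbf z}^2\le2\|f_0-f_\rho\|_{D_0}^2+Ck/N\le C\epsilon^2.\tag{13}$$

*Sample error.* Put $Q'_f=\rho(v_f^2)+\lambda\|f\|$. The functions $G_f$ are bounded and $\|\nu-P_{D_0}\|_{TV}\le4k/N$. So Proposition 2 for $D_0$ gives, for all $f$,
$$|\nu(G_f)-\rho(v_f^2)|\le Q'_f/16+C\epsilon^2.$$
In particular, $\nu(v_f^2)+\lambda\|f\|\le\frac{17}{16}Q'_f+C\epsilon^2$. A second application of Proposition 2, conditionally and to $\mathbf z$, gives
$$|P_{\mathbf z}(G_f)-\nu(G_f)|\le Q'_f/8+C\epsilon^2.$$
Thus $\mathbf z$ satisfies (8) with $\Delta=C\epsilon^2$.

*Hypothesis error.* We have $\lambda R^2k^{-1/p}\le C\epsilon^3$. By Proposition 4, (12) and (13), some $g\in\mathcal H_{K,\mathbf z}$ has $\|g-f_\rho\|_{\mathbf z}^2+\lambda\Omega_{\mathbf z}(g)\le C\epsilon^2$. Proposition 3 now gives (3). ∎

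### 4) Proof of Theorem 2

A *system of $J$ bumps* in a fixed cube consists of functions $\phi_l:X\to[0,1]$, $l\le J$, supported in disjoint cubic *cells* of side comparable to $J^{-1/d}$. Each has Lipschitz constant $CJ^{1/d}$ and equals one on a *plateau* of volume at least $c/J$.

**Lemma 6.** Let $\sigma=J^{1-1/p}$. The Mercer kernel $K^{(J)}(x,t)=\sigma\sum_l\phi_l(x)\phi_l(t)$ satisfies (A2) and (A4) uniformly in $J$.

*Proof.* Its Hölder constant is at most $C\sigma J^{\gamma/d}\le C$. Its ball $B_1$ consists of the functions $\sigma\sum u_l\phi_l$ with $\|u\|_1\le1$. Rounding each $\sigma u_l$ toward zero to a multiple of η shows that $\mathcal N(B_1,\eta)$ is at most the number of vectors in $\mathbb Z^J$ with ℓ¹ norm at most $\chi=\sigma/\eta$. For every $t>0$, the logarithm of this number is at most
$$t\chi+J\log\sum_{i\in\mathbb Z}e^{-t|i|}\le t\chi+CJt^{-p/(1-p)}.$$
Taking $t=(J/\chi)^{1-p}$ gives $CJ^{1-p}\chi^p=C\eta^{-p}$. This implies (A4), since $p\le s$ and one ball suffices for $\eta\ge1$. ∎

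We use Assouad's argument for adaptive designs; compare [18]. Let $\epsilon=N^{-\theta/2}\le1/2$, $J=\lceil8N\epsilon^2\rceil$ and $K=K^{(J)}$. For $u\in\{\pm1\}^J$, let $y=\pm1$ have conditional mean $f_u=\epsilon\sum u_l\phi_l$. Then $\|f_u\|\le\epsilon J^{1/p}\le C\epsilon^{1-b}$, so
$$\mathcal D(\lambda)\le\min\{\epsilon^2,C\lambda\epsilon^{1-b}\}\le C\lambda^q.$$

Flipping $u_l$ changes the law of a label only in cell $l$, and by Kullback–Leibler divergence at most $4\epsilon^2$. By the chain rule, the divergences between the law of the observations under $u$ and under its $J$ neighbors sum to at most $4N\epsilon^2\le J/2$. By Pinsker's and Jensen's inequalities, any estimate of a uniformly random $u$ gets an expected fraction at least $1/4$ of the signs wrong. Hence, for some $u$, this fraction is at least $1/8$ with probability at least $1/8$.

Estimate $u_l$ by the sign of the mean of $\hat f$ on plateau $l$. Each wrong sign contributes at least $c\epsilon^2/J$ to the excess error. ∎

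### 5) Proof of Theorem 3

We always have $1-p/2<2/(2+p)$. The inequality $(1+p\gamma/d)/(1+p)<2/(2+p)$ is equivalent to $d>(2+p)\gamma$.

**Part (a).** Put $\epsilon=N^{-\theta_{\rm lf}/2}$ and choose λ as in (11). For each point of a set $X_1\subset X$ with $|X_1|\le N$, add one independent example, drawn from ρ conditioned on a small ball about that point. Use every example once.

The average law ν has the same conditional distributions as ρ. It dominates $\rho/2$ and has a bounded density with respect to ρ. Propositions 2 and 3 therefore apply with ν in place of ρ. By (10) with $b=1$, some $f$ with $\|f\|\le2c_q$ has $\nu((f-f_\rho)^2)\le\epsilon^2$. By Markov's inequality and Lemma 3, it suffices to find $\tilde f\in\mathcal H_{K,\mathbf z}$ with
$$\lambda\Omega_{\mathbf z}(\tilde f)\le C\epsilon^2,\qquad\lambda\|f-\tilde f\|_K^2\le C\epsilon^3.\tag{14}$$
If the balls are small enough, (7) lets us take the centers of $\tilde f$ in $X_1$.

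If $\theta_{\rm lf}=(1+p\gamma/d)/(1+p)$, let $X_1$ be a $CN^{-1/d}$-net of $X$. Moving the centers of $f$ to the net gives coefficient norm at most $C$ and $\|f-\tilde f\|_K^2\le CN^{-\gamma/d}$. Here $\lambda\le\epsilon^2$ and $\lambda N^{-\gamma/d}=\epsilon^3$, so (14) holds.

If $\theta_{\rm lf}=1-p/2$, let $X_1$ consist of $k=\lceil N^{p/2}\rceil$ greedy points of $X$. Lemma 4 gives $[f]_k^2\le C\zeta$. This yields $\tilde f$ with coefficient norm at most $C\sqrt k$ and $\|f-\tilde f\|_K^2\le Ck^{1-1/p}$. Here $\lambda=N^{p/4-1}$, and (14) holds again.

**Part (b).** We build a kernel with two blocks. Large λ misses the signal in one block, and small λ fits the noise in the other.

*Parameters.* Let $\alpha_0=2(1-\vartheta)/p-\vartheta$, which is positive because $\vartheta<\theta$. Since $\vartheta>\theta_{\rm lf}$, we can fix α with
$$\alpha_0<\alpha<\min\{\vartheta-2\gamma/d,\ 1-\vartheta\}.$$
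Put $\epsilon=N^{-\vartheta/2}$, $J=\lceil N\epsilon^2\rceil$, $r=\lceil N^\alpha\rceil$ and $\sigma'=\epsilon\sqrt r$. Note that $\alpha<p/2$ and $1-p/2<\vartheta$. Therefore, for large $N$ and some $c_0>0$,
$$\sigma'\le N^{-\gamma/d},\qquad r\le N\epsilon^2,\qquad\sigma'^{\,p}r^{1-p}=\epsilon^pr^{1-p/2}\le N^{-c_0}.\tag{15}$$

*The kernel.* In three fixed disjoint cubes, take systems of bumps $(\phi_l)_{l\le J}$, $(\phi'_l)_{l\le r}$ and $(\psi_j)_{j\le64N}$. By Hoeffding's inequality and a union bound, there are vectors $u_1,\dots,u_{64N}\in\{\pm r^{-1/2}\}^r$ with
$$|\langle u_j,u_{j'}\rangle|\le\mu:=C\sqrt{\log N/r}\qquad(j\ne j').$$
Define
$$\Phi(x)=(\phi'_l(x))_{l\le r}+\sum_j\psi_j(x)u_j,\qquad K'(x,t)=\sigma'\langle\Phi(x),\Phi(t)\rangle,\qquad K=K^{(J)}+K'.$$
We have $|\Phi|\le1$, and Φ is $CN^{1/d}$-Lipschitz. So (15) gives (A2).

Let $B'_1$ be the unit ball generated by $K'$. Every $\Phi(x)$ is a multiple, by a factor in $[0,1]$, of one of at most $65N$ unit vectors. For any $\iota>0$, these vectors are covered by $j$ balls of radius $(65N/j)^\iota$ for every $j$. Thus (6) and a volume estimate in $\mathbb R^r$ give, for $0<\eta\le1$,
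$$\log\mathcal N(B'_1,\sigma'\eta)\le\min\{C_\iota N^{2\iota}/\eta,\ r\log(3/\eta)\}\le C'_\iota N^{2\iota}r^{1-p}\eta^{-p}.$$
The last step uses the first term when $\eta\ge1/r$ and the second otherwise. Taking $2\iota\le c_0$ and using (15), we get $\log\mathcal N(B'_1,\eta)\le C\eta^{-p}$ for all $\eta>0$. Together with Lemma 6, this proves (A4) for $K$.

*The target.* Choose $j$ uniformly from $\{1,\dots,64N\}$, and let $y=\pm1$ have conditional mean $f_\rho=\sigma'\langle\Phi,u_j\rangle$. This function is a section of $K$, so (A1) holds with $q=c_q=1$.

The ℓ¹-LSR objective separates into one problem for $K'$ and one for each cell of $K^{(J)}$. Let $\omega_i$ denote the relative frequency of example $i$.

*Large λ.* The inputs are independent of $j$. With probability at least $31/32$, none lies in the cell of $\psi_j$, and then $|\langle\Phi(x_i),u_j\rangle|\le\mu$ for all $i$. Condition on such inputs, on the frequencies and on $j$.

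Let Π be the orthogonal projection of $L^2(P_{\mathbf z})$ onto the span of the $r$ coordinates of Φ. The labels are independent and $\omega_i\le2/N$, so
$$\mathbb E\|\Pi y\|_{\mathbf z}^2\le\sigma'^2\mu^2+2r/N\le C\epsilon^2\log N.$$
Hence $\|\Pi y\|_{\mathbf z}^2\le C_3\epsilon^2\log N$ with conditional probability at least $31/32$.

Let $c'$ be the fitted coefficients of the block $K'$. Comparison with zero gives $\lambda\|c'\|_1\le\|\Pi y\|_{\mathbf z}^2$. For every
$$\lambda\ge\lambda_0:=2C_3\mu\epsilon^2\log N,$$
the vector $h=\sigma'\sum c'_i\Phi(x_i)$ therefore has $\langle h,u_j\rangle\le\sigma'/2$. It follows that $|h-\sigma'u_j|\ge\sigma'/2$.

On the plateau of $\phi'_l$, the estimator equals $h_l$ and the target equals $\sigma'u_{j,l}=\pm\epsilon$. If all $|h_l|\le1$, the error is at least $c\sigma'^2/r=c\epsilon^2$. Otherwise a single plateau contributes at least $c(1-\epsilon)^2/r$, which is again at least a constant multiple of $\epsilon^2$, since $\sigma'\le1$.

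*Small λ.* By Chernoff's bound, with probability tending to one, the plateau of every $\phi_l$ contains at least $cN/J$ of the original inputs. Put
$$\Xi_l=\sum_i\omega_iy_i\phi_l(x_i),\qquad V_l=\sum_i\omega_i\phi_l(x_i)^2.$$
At least half of the cells have $V_l\le2/J$.

Given the inputs and frequencies, the $\Xi_l$ are independent Rademacher sums. The lower bound on the original frequencies makes each variance at least $c/(NJ)$. By the Paley–Zygmund inequality, each $|\Xi_l|$ is at least half its standard deviation with probability at least $3/16$. So, with probability tending to one, at least $J/16$ cells satisfy both $V_l\le2/J$ and $|\Xi_l|\ge c/\sqrt{NJ}$.

Each plateau contains an input. The fitted function on cell $l$ is therefore $A_l\phi_l$, where $A_l$ minimizes $V_lA^2-2\Xi_lA+(\lambda/\sigma)|A|$. Thus
$$|A_l|=\big(|\Xi_l|-\lambda/(2\sigma)\big)_+/V_l.$$
Moreover,
$$\lambda_0\sqrt{NJ}/\sigma\le C(\log N)^{3/2}N^{(\alpha_0-\alpha)/2}\to0.$$
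For every $\lambda<\lambda_0$, those $J/16$ cells consequently have $|A_l|\ge c\sqrt{J/N}\ge c\epsilon$. The target vanishes there, so the error after truncation is at least $c\epsilon^2$.

None of these events depends on λ. For large $N$ they hold together with probability at least $1/2$ on average over $j$, and hence for some $j$. ∎
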